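\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\real}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\NN}{\mathcal{N}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\MEB}{MEB}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\diam}{diam}
\DeclareMathOperator{\area}{area}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Infl}{Infl}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\renewcommand{\labelenumi}{(\roman{enumi})}

\title{Distributed consensus by merging enclosing balls\\
and sharp bounds on the limit radius}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In this paper we study the consensus algorithm in which every agent starts from its own position and, at each round, replaces its ball with the smallest ball containing its own ball and those of its neighbors. With orthotopes in place of balls, this rule finds the minimal enclosing orthotope in $D$ rounds, where $D$ is the time needed to flood the network. We prove that with balls the agents still converge to a common enclosing ball, on directed and time-varying networks of any size and in any dimension, and that relative accuracy $\eps$ takes $\Theta(D^2\log(1/\eps))$ rounds in the worst case. The limit ball, however, can be far from minimal. Over all dimensions, the worst ratio between its radius and the minimal one lies between $\sqrt2\,D-2$ and $\sqrt2\,D+\sqrt2$. In the plane the worst ratio is $D+o(D)$.
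\end{abstract}

\section{Introduction}

Flooding is the simplest way for a network to agree on a global quantity. Each agent keeps an estimate, transmits it, and merges it with the estimates it receives. No identifiers and no knowledge of the network are required. For quantities such as the maximum of a set of numbers, merging loses nothing, and it is harmless that the same information comes back to an agent many times. For geometric quantities a merge may introduce an error, and the cycles of the network then feed this error into later merges.

In this paper we analyze this effect for enclosing balls. In their work on minimum time rendezvous, Notarstefano and Bullo~\cite{NB06} give two algorithms that compute the optimal meeting point. In \emph{FloodMEO} the agents transmit an orthotope and take the smallest orthotope containing those they hold and receive. In \emph{FloodMEB}, later extended to abstract linear programs~\cite{NB11}, they do not transmit a ball. They transmit up to $d+1$ points of $\real^d$ that determine it, together with their own initial position. We ask what happens if the ball is treated in the same way as the orthotope, so that state and message are just a center and a radius. We call this algorithm \emph{FloodBall}. It uses $d+1$ numbers, against order $d^2$ for \emph{FloodMEB}, and unlike \emph{FloodMEO} it needs no common axes. Do the balls stay bounded? Do the agents agree? How large is the ball on which they agree?

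Repeated merging of balls has been studied when the merges form a tree. Zarrabi-Zadeh and Chan~\cite{ZC06} show that absorbing points one at a time loses a factor of at most $3/2$; with richer summaries the optimal streaming factor is $2/\sqrt e$~\cite{GHM26}. The result closest to ours is due to Agarwal, Guibas, Nguyen, Russel and Zhang~\cite{AGNRZ04}: merging along a balanced binary tree of depth $t$ loses a factor of at most $\sqrt{t+1}$, and this is nearly attained. An execution of \emph{FloodBall} unrolls into a tree whose depth is the elapsed time, so an estimate of this kind gives neither boundedness nor agreement. If the radii are discarded after each round, one obtains the circumcenter iteration underlying the algorithm of Ando and coworkers~\cite{AOSY99}, whose running time is analyzed in~\cite{DKL11}. Aab, Melnyk and Schmid~\cite{AMS26} recently bounded the contraction of this iteration on dynamic networks in which any two agents have a common in-neighbor. They treat general rooted networks of $n$ agents by grouping the rounds into blocks of length $n-1$. To our knowledge, the iteration that retains the radii has not been analyzed on a network.

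Our main result is a sharp estimate of the ball computed by \emph{FloodBall}. Let $R$ be the radius of the minimal enclosing ball of the initial positions, and suppose that information can travel between any two agents in $D$ rounds. We prove that all the balls converge exponentially to one ball, whose radius satisfies
\[
r_\infty\le\sqrt2\,(D+1)\,R .
\]
We then construct fixed undirected networks of diameter at most $D$ which show that the factor $\sqrt2\,(D+1)$ cannot be replaced by any number smaller than $\sqrt2\,D-2$. Thus the loss is linear in $D$, although the $D$ rounds needed to enclose all the points cost only a factor of order $\sqrt D$. Almost all of it is incurred afterwards, while the agents try to agree. The constant depends on the dimension. On the line nothing is lost. In the plane the worst factor is $D+o(D)$, and we bound the loss in terms of the area of the convex hull of the initial positions.

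Section~\ref{sec:prelim} describes the network model and recalls the geometry of enclosing balls. In Section~\ref{sec:consensus} we define \emph{FloodBall} and prove its convergence. Section~\ref{sec:radius} contains the upper bound on the limit radius, the matching networks, the planar case and two examples. Conclusions are in Section~\ref{sec:conclusions}.

\section{Preliminary developments}\label{sec:prelim}

This section fixes the notation, the assumption on the communication graphs, and the optimality condition for enclosing balls.

\subsection{Notation}

We write $|\cdot|$ and $\ip{\cdot}{\cdot}$ for the Euclidean norm and inner product of $\real^d$, and $B(c,r)$ for the closed ball with center $c$ and radius $r\ge0$. Points are regarded as balls of radius zero. Note that
\begin{equation}\label{eq:inclusion}
B(c',r')\subset B(c,r)\iff |c-c'|\le r-r' .
\end{equation}
The convex hull of a compact set $S$ is $\conv S$, and its minimal enclosing ball is $\MEB(S)$.

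\subsection{Modeling the network}

There are $n$ agents, with initial positions $p_1,\dots,p_n\in\real^d$. We let $P$ be the set of these positions and $R$ the radius of $\MEB(P)$. At round $t=0,1,2,\dots$, agent $i$ receives the messages of the agents in a set $\NN_t(i)$, which by convention contains $i$. The communication graph may be directed and may change at every round.

\begin{definition}[Flooding time]
The network has \emph{flooding time at most $D$}, where $D\ge1$ is an integer, if for all $t$, $i$ and $j$ there are agents $j=j_t,j_{t+1},\dots,j_{t+D}=i$ such that $j_s\in\NN_s(j_{s+1})$ for $t\le s<t+D$.
\end{definition}

For a fixed graph this means that the diameter is at most $D$. If the graph is strongly connected at every round, one can take $D=n-1$, because each round informs a new agent until all are informed. Our upper bounds hold for every sequence of graphs with flooding time at most $D$. They therefore apply to the robotic networks of~\cite{NB06} under any motion law that keeps the graph connected. The agents know neither $n$ nor $D$.

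\subsection{Minimal enclosing ball of balls}

The following characterization is standard; see Fischer and G\"artner~\cite{FG04}.

\begin{lemma}[Active balls]\label{lem:active}
Let $B(c,r)$ contain finitely many balls $B(c_j,r_j)$, and call $j$ \emph{active} if $|c_j-c|=r-r_j$. Then $B(c,r)$ is their minimal enclosing ball if and only if $c$ is a convex combination of the active centers. In that case, for every $v\in\real^d$ some active $j$ satisfies $\ip{c_j-c}{v}\ge0$.
\end{lemma}

\begin{proof}
If no index is active, $r$ can be decreased. If $c$ is outside the convex hull of the active centers, a small displacement of $c$ toward its nearest point in that hull decreases $\max_j(|c_j-c|+r_j)$. Suppose now that $c$ is in the hull. The last assertion is then clear. Applied to $v=c-c'$ with $c'\ne c$, it gives an active $j$ with $|c_j-c'|>|c_j-c|$. Hence every enclosing ball centered at $c'$ has radius larger than $r$.
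\end{proof}

\section{Distributed consensus on an enclosing ball}\label{sec:consensus}

In this section we show that merging balls always leads to agreement. We first describe the algorithm in words.

\begin{quote}
\emph{[Informal description]} Every agent stores a ball, which at the start is reduced to its own position. In each round it (i) collects the balls of its neighbors, (ii) finds the smallest ball containing these and its own, and (iii) stores this ball and forgets everything else.
\end{quote}

The table gives the formal description.

\begin{center}
\begin{tabular}{|ll|}
\hline
\textbf{Name:} & \emph{FloodBall} algorithm\\
\textbf{Goal:} & Agree on a ball that contains $P$\\
\textbf{Logic state:} & a ball $B_i=B(c_i,r_i)$\\
\textbf{Msg function:} & the pair $(c_i,r_i)$\\
\textbf{Initialization:} & $c_i(0)=p_i$, \ $r_i(0)=0$\\
\hline
\multicolumn{2}{|l|}{In round $t$, agent $i$ does the following:}\\
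\multicolumn{2}{|l|}{\quad 1: receive $B_j(t)$ for $j\in\NN_t(i)$}\\
\multicolumn{2}{|l|}{\quad 2: set $B_i(t+1)=\MEB\big(\bigcup_{j\in\NN_t(i)}B_j(t)\big)$}\\[.5ex]
\hline
\end{tabular}
\end{center}

From now on we consider an evolution of \emph{FloodBall} on a network with flooding time at most $D$, and we set
\[
K_t=\conv\{c_1(t),\dots,c_n(t)\},\qquad B(z_t,\rho_t)=\MEB(K_t),\qquad
m_t=\min_i r_i(t),\qquad M_t=\max_i r_i(t).
\]
Thus $\rho_t$ measures the disagreement among the centers, and $\rho_0=R$. Since $B_i(t)\subset B_i(t+1)$, the sequences $m_t$ and $M_t$ are nondecreasing.

\begin{lemma}[Basic properties]\label{lem:basic}
For all $t$:
\begin{enumerate}
\item $K_{t+1}\subset K_t$, and hence $\rho_{t+1}\le\rho_t$;
\item $\max_i|c_i(t)-x|^2\ge\rho_t^2+|x-z_t|^2$ for all $x$, and hence $\rho_s^2\ge\rho_t^2+|z_s-z_t|^2$ for $s\le t$;
\item $r_i(t+D)\ge r_j(t)+|c_i(t+D)-c_j(t)|$ for all $i,j$;
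\item $m_{t+D}\ge M_t$ and $m_{t+D}\ge m_t+\rho_t$.
\end{enumerate}
\end{lemma}

\begin{proof}
Statement (i) follows from Lemma~\ref{lem:active}. For (ii), apply that lemma to the points $c_i(t)$ with $v=z_t-x$, and then take $x=z_s$. The definition of flooding time gives $B_j(t)\subset B_i(t+D)$, which is (iii). For (iv), choose $j$ in (iii) first with the largest radius, and then with the center farthest from $c_i(t+D)$.
\end{proof}

\begin{theorem}[Convergence of \emph{FloodBall}]\label{thm:conv}
All the balls $B_i(t)$ converge to the same ball $B(c_\infty,r_\infty)$. This ball contains $P$, its center lies in $\conv P$, and $r_\infty\le2DR$. Moreover, for all $i$ and $t$,
\[
|c_i(t)-c_\infty|\le r_\infty-r_i(t)\le r_\infty\Big(1-\frac1{2D+2}\Big)^{\lfloor t/D\rfloor}.
\]
In particular both errors are at most $\eps r_\infty$ after $D\lceil(2D+2)\ln(1/\eps)\rceil$ rounds.
\end{theorem}

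By Lemma~\ref{lem:basic}(iv), disagreement makes the radii grow. The proof of the theorem also needs an inequality in the opposite direction. It rests on the Pythagorean effect that is responsible for the square root in~\cite{AGNRZ04}, but it weighs each round by the current disagreement.

\begin{lemma}[Growth of the radii]\label{lem:growth}
For all $s<T$,
\[
(M_T-M_s)^2\le2\rho_s\sum_{t=s}^{T-1}\rho_t .
\]
\end{lemma}

\begin{proof}
We select random agents $J_T,J_{T-1},\dots,J_s$, going backward in time. Let $J_T$ be a fixed agent with radius $M_T$ at time $T$. Given $J_{t+1}=i$, write $c_i(t+1)$ as a convex combination of the centers $c_j(t)$ that are active in its update, and draw $J_t$ with the coefficients as probabilities. Put $X_t=c_{J_t}(t)$ and $\ell_t=|X_t-X_{t+1}|$. Because $J_t$ is active, $\ell_t=r_{J_{t+1}}(t+1)-r_{J_t}(t)$, so that
\[
\sum_{t=s}^{T-1}\ell_t\ge M_T-M_s\ge0 .
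\]
The sequence $X_T,X_{T-1},\dots,X_s$ is a martingale. Therefore the variances $\sigma_t^2=\E|X_t-X_T|^2$ satisfy $\sigma_t^2-\sigma_{t+1}^2=\E\ell_t^2$ and $\sigma_t^2\le\E|X_t-z_t|^2\le\rho_t^2$. It follows that
\[
(\E\ell_t)^2\le(\sigma_t-\sigma_{t+1})(\sigma_t+\sigma_{t+1})\le2\rho_t(\sigma_t-\sigma_{t+1}).
\]
By the Cauchy--Schwarz inequality, $\big(\sum_t\E\ell_t\big)^2\le2\sigma_s\sum_t\rho_t\le2\rho_s\sum_t\rho_t$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:conv}]
By Lemma~\ref{lem:basic}(i) and (iv), for $T=s+ND$,
\[
\sum_{t=s}^{T-1}\rho_t\le D\sum_{h=0}^{N-1}\rho_{s+hD}\le D(m_T-m_s).
\]
Lemma~\ref{lem:growth} then gives $(M_T-M_s)^2\le2D\rho_s(m_T-m_s)$. Taking $s=0$ we obtain $M_T\le2DR$. Thus every radius converges, and by~\eqref{eq:inclusion} so does every center. By Lemma~\ref{lem:basic}(iii) the limit balls contain one another, so they coincide. The common limit contains every $B_i(t)$, and its center lies in $K_0=\conv P$.

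Letting $N\to\infty$ we find
\begin{equation}\label{eq:tail}
(r_\infty-M_s)^2\le2D\rho_s(r_\infty-m_s).
\end{equation}
Put $b=r_\infty-m_s$ and $g=m_{s+D}-m_s$. Lemma~\ref{lem:basic}(iv) gives $0\le b-g\le r_\infty-M_s$ and $\rho_s\le g$. Hence $b^2-2bg\le(b-g)^2\le2Dbg$, which implies $g\ge b/(2D+2)$. So every $D$ rounds multiply $r_\infty-m_s$ by at most $1-1/(2D+2)$. The estimate on the centers follows from~\eqref{eq:inclusion}.
\end{proof}

\begin{remark}
In the rendezvous problem with unit speed, a ball $B(c,r)\supset P$ certifies that all the agents can travel from their initial positions to $c$ within time $r$. Since $c_\infty\in\conv P$, every initial position is within $2R$ of $c_\infty$. The limit center is therefore a meeting point that is optimal up to a factor $2$. We shall see that the certified time $r_\infty$ can be much worse.
\end{remark}

\section{Worst-case radius of the consensus ball}\label{sec:radius}

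Having established agreement, we now compare the common ball with the minimal one.

\begin{definition}[Inflation]
The \emph{inflation} $\Infl_d(D)$ is the supremum of $r_\infty/R$ over all $n$, all initial positions in $\real^d$ with $R>0$, and all networks with flooding time at most $D$.
\end{definition}

For $d=1$ balls are intervals and \emph{FloodBall} coincides with \emph{FloodMEO}, so $\Infl_1(D)=1$.

\subsection{Upper bound in arbitrary dimension}

\begin{theorem}[Upper bound]\label{thm:upper}
For all $d$ and $D$, $\Infl_d(D)\le\sqrt2\,(D+1)$.
\end{theorem}

Suppose that, for each $h\ge0$, the point $x_h$ is the center of some agent at time $hD$. Lemma~\ref{lem:basic}(iii) gives
\begin{equation}\label{eq:zigzag}
r_\infty\ge\sum_{h\ge1}|x_h-x_{h-1}| .
\end{equation}
The next lemma lets us choose these points so that the path through them is long.

\begin{lemma}[One step of a long path]\label{lem:step}
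For every $x\in\real^d$ and every $t$, there is $y\in\{c_1(t),\dots,c_n(t)\}$ such that
\[
\sqrt2\,|x-y|+|y-z_{t+D}|\ge|x-z_t|+\rho_t+\rho_{t+D}.
\]
\end{lemma}

\begin{proof}
Translate so that $z_t=0$, and write $\rho=\rho_t$, $\rho'=\rho_{t+D}$, $z'=z_{t+D}$. By Lemma~\ref{lem:basic}(ii), $\rho^2\ge\rho'^2+|z'|^2$. If $\rho=0$, take $y=0$. Otherwise let $S=|x|+\rho'$. By Lemma~\ref{lem:active} there is a center $y=\rho e$, with $|e|=1$, such that $\ip{e}{2\rho x+Sz'}\le0$. Then
\begin{align*}
2|x-y|^2&=2|x|^2+2\rho^2-4\rho\ip{e}{x}\\
&\ge2|x|^2+2\rho'^2+2|z'|^2+2S\ip{e}{z'}\ \ge\ \big(S+\ip{e}{z'}\big)^2 .
\end{align*}
Thus $\sqrt2\,|x-y|\ge S+\ip{e}{z'}$. It remains to add the inequality $|y-z'|\ge\ip{e}{y-z'}=\rho-\ip{e}{z'}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Choose $x_0\in P$ with $|x_0-z_D|\ge R$. For $h\ge1$, let $x_h$ be the point given by Lemma~\ref{lem:step} for $x=x_{h-1}$ and $t=hD$. Adding the first $N$ inequalities and using~\eqref{eq:zigzag}, we get
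\[
\sqrt2\,r_\infty+|x_N-z_{(N+1)D}|\ge R+\sum_{h=1}^N\big(\rho_{hD}+\rho_{(h+1)D}\big)\ge2\sum_{h=1}^N\rho_{hD}.
\]
The second term on the left tends to zero by Theorem~\ref{thm:conv}. Consequently
\[
\sum_{t\ge0}\rho_t\le D\sum_{h\ge0}\rho_{hD}\le D\big(R+r_\infty/\sqrt2\big),
\]
and Lemma~\ref{lem:growth} with $s=0$ gives $r_\infty^2\le\sqrt2\,DR\,r_\infty+2DR^2$. If $r_\infty\le\sqrt2\,DR$ we are done. Otherwise, dividing by $r_\infty$ gives $r_\infty\le\sqrt2\,DR+\sqrt2\,R$.
\end{proof}

\subsection{Networks with large inflation}

We show that Theorem~\ref{thm:upper} is sharp up to an additive constant, even if the graph is fixed and undirected.

\begin{theorem}[Lower bound]\label{thm:lower}
Let $k\ge2$ and $D\ge5$ be integers, and let $d\ge k(k+1)/2-1$. Then
\[
\Infl_d(D)\ge\sqrt{2-2/k}\;D-2,
\]
and this remains true if the supremum is restricted to fixed undirected graphs. In particular, $\Infl_2(D)\ge D-2$, and
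\[
\sqrt2\,D-2\le\sup_d\Infl_d(D)\le\sqrt2\,D+\sqrt2 .
\]
\end{theorem}

The agents will fill a convex body $Q$, and their centers will shrink almost homothetically. We need a body of small diameter in which every point can be pulled inward slowly. Regard the symmetric $k\times k$ matrices of trace zero, with inner product $\tr(XY)$, as a subspace of $\real^d$, and define
\[
Q=\Big\{\sqrt{\tfrac{k}{k-1}}\,\big(X-\tfrac1kI\big)\ :\ X\text{ symmetric positive semidefinite},\ \tr X=1\Big\}.
\]
For $k=2$ this is the unit disk. The proof of the next lemma uses the rank reduction argument of semidefinite programming; see Pataki~\cite{Pat98}.

\begin{lemma}[Properties of $Q$]\label{lem:Q}
The set $Q$ is compact and convex, $0\in Q\subset B(0,1)$, and $\diam Q\le W:=\sqrt{2k/(k-1)}$. Let $0<\lambda<1$ and $\delta=\sqrt{1-\lambda^2}$. For every $x\in Q$ there is a finite set $S_x\subset Q$ such that $\lambda x\in\conv S_x$ and
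\[
|y-\lambda x|=\delta,\qquad|x-\lambda y|\le\delta\qquad\text{for all }y\in S_x .
\]
\end{lemma}

\begin{proof}
The point of $Q$ given by $X$ has squared norm $\frac k{k-1}(\tr X^2-\frac1k)$. This is at most $1$, with equality when $X$ has rank one. Two admissible matrices satisfy $\tr(XX')\ge0$, so $\tr\big((X-X')^2\big)\le2$. The first assertions follow.

Consider the compact convex set $F=\{y\in Q:\ip{y-\lambda x}{x}=0\}$, which contains $\lambda x$. We claim that its extreme points have norm $1$. Suppose that a point of $F$ is given by a matrix $X$ of rank at least two, and fix a plane in the range of $X$. The symmetric matrices with range in this plane form a space of dimension three. One of them, $Z\ne0$, therefore satisfies $\tr Z=0$ and $\ip Zx=0$. For small $s>0$ both matrices $X\pm sZ$ give points of $F$, so the point is not extreme. This proves the claim.

Write $\lambda x$ as a convex combination of extreme points $w$ of $F$. Each satisfies $|w-\lambda x|^2=1-\lambda^2|x|^2\ge\delta^2$. Move each $w$ along the segment toward $\lambda x$ until its distance from $\lambda x$ is $\delta$, and let $S_x\subset F$ be the resulting set. Then $\lambda x\in\conv S_x$. For $y\in S_x$ we have $x-\lambda y=\delta^2x-\lambda(y-\lambda x)$, and the two terms are orthogonal. Hence $|x-\lambda y|^2\le\delta^4+\lambda^2\delta^2=\delta^2$.
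\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Let $\Lambda=2D/W-2$ be the claimed bound. Since $W\le2$ and $D\ge5$, we have $\Lambda\ge3$. Set
\[
\lambda=\frac{\Lambda^2-1}{\Lambda^2+1},\qquad\delta=\sqrt{1-\lambda^2}=\frac{2\Lambda}{\Lambda^2+1}=\Lambda(1-\lambda).
\]
Given $\eta>0$, let $P\subset Q$ be a finite set such that every point of $Q$ is within $\eta$ of $P$. Then $R\le1$. We identify agents with their initial positions, and we declare $p$ and $q$ to be neighbors if
\[
|q-\lambda p|\le\delta+2\eta\qquad\text{and}\qquad|p-\lambda q|\le\delta+2\eta .
\]
This relation is symmetric, and it is reflexive because $1-\lambda\le\delta$.

We first bound the diameter. Two agents are neighbors whenever their distance is at most $\delta-(1-\lambda)+2\eta$, and $\Lambda\ge3$ gives
\[
\delta-(1-\lambda)=\frac{2(\Lambda-1)}{\Lambda^2+1}\ge\frac2{\Lambda+2}=\frac WD .
\]
Divide the segment between any two agents into $D$ equal parts, and replace each interior division point by a point of $P$ within $\eta$ of it. Consecutive points are then neighbors, so the diameter is at most $D$.

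Next we follow the evolution. Let $\bar r(t)=\Lambda(1-\lambda^t)$, so that $\bar r(t+1)=\bar r(t)+\lambda^t\delta$, and let
\[
E_t=\max_{p\in P}\big(|c_p(t)-\lambda^tp|+|r_p(t)-\bar r(t)|\big).
\]
We prove by induction that $E_t\to0$ as $\eta\to0$, for each fixed $t$. We have $E_0=0$. Fix $p\in P$. The ball with center $\lambda^{t+1}p$ and radius $\bar r(t)+E_t+\lambda^t(\delta+2\eta)$ contains $B_q(t)$ for every neighbor $q$ of $p$. Hence
\begin{equation}\label{eq:up}
r_p(t+1)\le\bar r(t)+\lambda^t\delta+E_t+2\eta .
\end{equation}
Let $v=c_p(t+1)-\lambda^{t+1}p$. Since $\lambda p\in\conv S_p$, some $y\in S_p$ satisfies $\ip{y-\lambda p}{v}\le0$. Take $q\in P$ with $|q-y|\le\eta$. By Lemma~\ref{lem:Q}, $q$ is a neighbor of $p$, and so
\begin{align}
r_p(t+1)&\ge r_q(t)+|c_q(t)-c_p(t+1)|\ge\bar r(t)+|\lambda^t(y-\lambda p)-v|-E_t-\eta\notag\\
&\ge\bar r(t)+\sqrt{\lambda^{2t}\delta^2+|v|^2}-E_t-\eta .\label{eq:down}
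\end{align}
Inequalities~\eqref{eq:up} and~\eqref{eq:down} give
\[
|r_p(t+1)-\bar r(t+1)|\le E_t+2\eta,\qquad|v|^2\le(\lambda^t\delta+2E_t+3\eta)^2-\lambda^{2t}\delta^2 .
\]
These bounds do not depend on $p$, and the induction is complete.

Finally, $r_\infty/R\ge r_\infty\ge\Lambda(1-\lambda^t)-E_t$. Letting $\eta\to0$ and then $t\to\infty$ proves $\Infl_d(D)\ge\Lambda$. The particular cases follow by taking $k=2$ and $k\to\infty$, together with Theorem~\ref{thm:upper}.
\end{proof}

\subsection{Inflation in two dimensions}

For agents in the plane, the disk of the previous subsection is asymptotically the worst case. The leading term of the radius can in fact be bounded by means of the area of $\conv P$ alone.

\begin{theorem}[Planar networks]\label{thm:plane}
Let $d=2$. For every $\eps>0$ there is $D_0$, depending only on $\eps$, such that for $D\ge D_0$ every evolution with flooding time at most $D$ satisfies
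\[
r_\infty\le D\sqrt{\area(\conv P)/\pi}+\eps DR .
\]
Consequently $\Infl_2(D)=D+o(D)$.
\end{theorem}

Put $\alpha_t=\sqrt{\area(K_t)/\pi}$. We need a counterpart of Lemma~\ref{lem:growth} in which $\alpha_t$ replaces $\rho_t$. We obtain it by comparison with the curve shortening flow, which moves a curve inward with speed equal to its curvature. The idea of comparing a discrete motion with the arrival time of this flow comes from Kohn and Serfaty~\cite{KS06}, who apply it to a game with steps of one fixed length. Here the steps have arbitrary lengths.

We use two known facts. Let $\Omega\subset\real^2$ be a bounded open convex set whose boundary is smooth and has positive curvature.
\begin{enumerate}
\item Under the flow, $\partial\Omega$ remains smooth and convex with positive curvature, its enclosed area decreases at rate $2\pi$, and it shrinks to a point $x_*$ in finite time (Gage and Hamilton~\cite{GH86}).
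\item The time $\tau(x)$ at which the curve reaches $x$ is a $C^3$ function on all of $\Omega$, including $x_*$ (Kohn and Serfaty~\cite{KS06}). We only need $C^2$.
\end{enumerate}

\begin{lemma}[Growth of the radii in the plane]\label{lem:area}
For every $\eta\in(0,1)$ there is $a_0>0$, depending only on $\eta$, such that every planar evolution with $P\subset B(0,1)$ satisfies
\[
2a(m_T-M_s)\le\alpha_s^2-\alpha_T^2+\eta+(1+\eta)a^2(T-s)
\]
for all $s<T$ and $0<a\le a_0$.
\end{lemma}

\begin{proof}
\emph{A comparison function.} Fix $\Omega$ as above and a compact convex set $L\subset\Omega$ with nonempty interior. Let $u(x)=2(\tau(x_*)-\tau(x))$. For $x\in\Omega$, the sublevel set $\{u\le u(x)\}$ is convex and has area $\pi u(x)$. At $x\ne x_*$ we have $\nabla u=2\nu/\kappa$, where $\nu$ is the outer normal and $\kappa$ the curvature of the level curve. Differentiating $u$ twice along this curve gives $\nabla^2u(e,e)=\kappa\ip{\nabla u}{\nu}=2$ for its unit tangent $e$. Every unit vector is tangent to every level curve somewhere, so by continuity $\nabla^2u(x_*)(e,e)=2$ for all unit $e$. Thus, throughout $\Omega$,
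\begin{equation}\label{eq:hessian}
|e|=1,\quad\ip{\nabla u(x)}{e}=0\quad\Longrightarrow\quad\nabla^2u(x)(e,e)=2 .
\end{equation}

Call $(x,e,\ell)$ an \emph{outward step} if $|e|=1$, $\ell\ge0$, both $x$ and $x+\ell e$ lie in $L$, and $\ip{\nabla u(x)}e\ge0$. We claim that there is $\ell_0>0$ such that all outward steps with $\ell\le\ell_0$ satisfy
\begin{equation}\label{eq:short}
u(x+\ell e)-u(x)\ge\ell^2/(1+\eta).
\end{equation}
If not, there is a sequence of outward steps $(x_j,e_j,\ell_j)\to(x,e,0)$, with $\ell_j>0$, that violate~\eqref{eq:short}. By Taylor's formula,
\[
\frac{\ip{\nabla u(x_j)}{e_j}}{\ell_j}+\frac12\nabla^2u(\xi_j)(e_j,e_j)<\frac1{1+\eta}
\]
for some $\xi_j\to x$. The first term is nonnegative and bounded, so $\ip{\nabla u(x)}e=0$. By~\eqref{eq:hessian} the second term then tends to $1$, a contradiction.

It follows that, for $0<a\le\ell_0^2/(4\diam L)$, all outward steps satisfy
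\begin{equation}\label{eq:all}
u(x+\ell e)-u(x)\ge2a\ell-(1+\eta)a^2 .
\end{equation}
For $\ell\le\ell_0$ this follows from~\eqref{eq:short} by completing the square. For $\ell>\ell_0$, inequality~\eqref{eq:short} gives $u(x+\ell_0e)\ge u(x)+\ell_0^2/2>u(x)$. Since the sublevel sets are convex, this forces $u(x+\ell e)\ge u(x+\ell_0e)$. The increment is thus at least $\ell_0^2/2\ge2a\ell$.

\emph{A backward path.} Suppose that $K_s\subset L$ and $\area(\Omega)\le\area(K_s)+\pi\eta$. Start from the center at time $T$ at which $u$ is largest. The corresponding sublevel set contains $K_T$, so this value of $u$ is at least $\alpha_T^2$. Go backward to time $s$, passing from $c_i(t+1)$ to an active center $c_j(t)$ with
\[
\ip{\nabla u(c_i(t+1))}{c_j(t)-c_i(t+1)}\ge0 .
\]
Such a center exists by Lemma~\ref{lem:active}. These are $T-s$ outward steps, and their lengths add up to at least $m_T-M_s$. At the last point, $u\le\area(\Omega)/\pi\le\alpha_s^2+\eta$. Summing~\eqref{eq:all} gives the inequality of the lemma.

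\emph{Uniformity.} Every nonempty compact convex $K\subset B(0,1)$ admits a pair $(\Omega,L)$ such that $K$ lies in the interior of $L$ and $\area(\Omega)<\area(K)+\pi\eta$. For a fixed pair, these conditions on $K$ are open in the Hausdorff metric. The family of all such $K$ is compact by the Blaschke selection theorem. Hence finitely many pairs suffice, and we let $a_0$ be the least of their thresholds $\ell_0^2/(4\diam L)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:plane}]
We may assume $\MEB(P)=B(0,1)$, so that $r_\infty\le2D$. Let $\omega_t$ be the mean width of $K_t$, which equals its perimeter divided by $\pi$ (a segment is counted twice). The sequence $\omega_t$ is nonincreasing and tends to zero, and $\omega_0\le2$. The isoperimetric inequality gives $2\alpha_t\le\omega_t$. Also $\rho_t\le\diam K_t\le\pi\omega_t/2\le2\omega_t$.

Fix a unit vector $e$, and choose the points $x_h$ in~\eqref{eq:zigzag} so as to maximize $\ip{x_h}e$ for even $h$ and minimize it for odd $h$. Since the sets $K_t$ are nested, $|x_h-x_{h-1}|$ is at least the width of $K_{hD}$ in direction $e$. Averaging over $e$ gives $r_\infty\ge\sum_{h\ge1}\omega_{hD}$, and therefore
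\begin{equation}\label{eq:width}
\frac1D\sum_{t\ge0}\omega_t\le r_\infty+2 .
\end{equation}
We also have $m_T\ge M_s$ for $s=\max\{T-D,0\}$, so Lemma~\ref{lem:growth} gives
\begin{equation}\label{eq:spread}
M_T-m_T\le\sqrt{2D}\qquad\text{for all }T .
\end{equation}

Fix $\beta\in(0,1)$. We divide the evolution into stages during which $\omega_t$ is nearly constant. Let $t_0=0$ and, as long as $\omega_{t_h}>\beta$, let $t_{h+1}$ be the first time at which $\omega_t\le\omega_{t_h}/(1+\beta)$. The construction stops at a time $t_N$ with $\omega_{t_N}\le\beta$, where
\[
N\le N_\beta:=\big\lceil\ln(2/\beta)/\ln(1+\beta)\big\rceil .
\]
Take $\eta=\beta^2/N_\beta$ in Lemma~\ref{lem:area}, and assume $D\ge2/a_0$. For the stage from $s=t_h$ to $T=t_{h+1}$, apply the lemma with $a=\omega_s/D$ and divide by $a$. We have $\alpha_s+\alpha_T\le\omega_s$, $\omega_s>\beta$, and $\omega_s\le(1+\beta)\omega_t$ for $s\le t<T$. Hence
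\[
2(m_T-M_s)\le D(\alpha_s-\alpha_T)+\frac{\beta D}{N_\beta}+\frac{(1+\beta)^2}{D}\sum_{t=s}^{T-1}\omega_t .
\]
Summing over the stages and using~\eqref{eq:width} and~\eqref{eq:spread}, we obtain
\begin{align*}
2M_{t_N}&\le D\alpha_0+\beta D+(1+\beta)^2(r_\infty+2)+2N_\beta\sqrt{2D}\\
&\le D\alpha_0+r_\infty+7\beta D+8+2N_\beta\sqrt{2D}.
\end{align*}
The growth after time $t_N$ is controlled by~\eqref{eq:tail}, which gives $r_\infty-M_{t_N}\le\sqrt{2D\cdot2\beta\cdot2D}\le3\sqrt\beta\,D$. Combining the two estimates,
\[
r_\infty\le D\alpha_0+13\sqrt\beta\,D+8+2N_\beta\sqrt{2D}.
\]
Choosing first $\beta$ small and then $D_0$ large proves the first statement. Since $\alpha_0\le1$, it implies $\Infl_2(D)\le D+o(D)$. The matching lower bound is in Theorem~\ref{thm:lower}.
\end{proof}

\subsection{Examples}

We close with two evolutions that can be computed exactly. The first shows that linear inflation and quadratic convergence time already occur on disk graphs, the communication model of~\cite{NB06}. The second shows that Theorem~\ref{thm:conv} does not extend to arbitrary norms.

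\emph{A ring.} The regular polygon is the known slow configuration for the circumcenter algorithm~\cite{DKL11}. Place $n\ge5$ agents at rest at the vertices of a regular polygon inscribed in the unit circle, and let the communication range equal the side length. The disk graph is a cycle, with $D=\lfloor n/2\rfloor$. Let $\theta=2\pi/n$. The minimal enclosing ball of $p_{i-1},p_i,p_{i+1}$ is $B(p_i\cos\theta,\sin\theta)$, because $p_{i-1}$ and $p_{i+1}$ are antipodal in this ball and $1-\cos\theta\le\sin\theta$. By induction,
\[
c_i(t)=(\cos\theta)^tp_i,\qquad r_i(t)=\big(1-(\cos\theta)^t\big)\cot\frac\pi n .
\]
The ratio $r_\infty/R$ equals $\cot(\pi/n)\sim2D/\pi$, and it exceeds $10$ for $32$ agents. Exact agreement is never reached. Relative accuracy $\eps$ requires at least $\ln(1/\eps)/\ln(1/\cos\theta)$ rounds, which is asymptotic to $(2/\pi^2)D^2\ln(1/\eps)$. So the time bound of Theorem~\ref{thm:conv} has the right order.

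\emph{A norm for which the algorithm diverges.} Let $G$ be the graph of the cube $\{0,1\}^3$. Consider the seven-dimensional affine space of real functions on its vertices with sum $1$. Measure a difference $v$ by the transportation norm $\|v\|=\max_f\ip fv$, where $f$ ranges over the functions that change by at most $1$ along each edge. Agent $x\in\{0,1\}^3$ is located at the indicator function $\mathbf 1_x$ and communicates along $G$.

We claim that the ball with center $\mathbf 1_x$ and radius $1$ is the only ball of radius at most $1$ that contains the three neighbors of $x$. By symmetry, take $x=000$, with neighbors $y_1=100$, $y_2=010$, $y_3=001$. Let $f_1$ equal $1$ at $100$, $\frac14$ at $110$ and $101$, $-\frac12$ at $010$, $001$ and $011$, and $0$ at $000$ and $111$. Define $f_2$ and $f_3$ by permuting the coordinates. Then $f_1+f_2+f_3=0$, and $f_i$ changes by $1$ along $xy_i$ and by at most $\frac34$ along every other edge.

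Suppose that $\|\mathbf 1_{y_i}-\mathbf 1_x-v\|\le1$ for $i=1,2,3$. Testing with $f_i$ gives $\ip{f_i}v\ge0$, so all three of these numbers vanish. Testing with $f_i\pm g$, for small $g$ with $g(x)=g(y_i)$, then gives $\ip gv=0$. So $v$ is a multiple of $\mathbf 1_{y_i}-\mathbf 1_x$ for each $i$, which forces $v=0$ and proves the claim. By induction, at time $t$ agent $x$ holds the ball with center $\mathbf 1_x$ and radius $t$. Every update is uniquely determined, the centers never move, and the radii are unbounded.

\section{Conclusions}\label{sec:conclusions}

The merging rule that computes the minimal enclosing orthotope exactly still yields consensus when it is applied to Euclidean balls. In the worst case it then takes time quadratic in the flooding time $D$, and it enlarges the radius by a factor $\sqrt2\,D+O(1)$ over all dimensions and $D+o(D)$ in the plane. We have not determined the leading constant for a fixed dimension $d\ge3$. Our bounds place it between $1$ and $\sqrt2$, show that it exceeds $1$ for $d\ge5$, and show that it tends to $\sqrt2$ as $d$ grows. The networks of Theorem~\ref{thm:lower} need not be disk graphs, and for planar disk graphs the constant remains to be located between $2/\pi$ and $1$.

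\end{document}
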